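# The Price of an Unknown Radius in Differentially Private Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal algorithms for Differentially Private Stochastic Convex Optimization (DP-SCO) are given the radius of a ball that contains the solution. We ask what privacy charges for not knowing this radius, for Lipschitz losses on the whole of $\ell_p^d$, $1<p\le 2$. The answer depends on the benchmark. (1) Against the population minimizer $\theta^*$, an $(\epsilon,\delta)$-DP algorithm with no information about $\|\theta^*\|$ attains the known-radius rate plus a term proportional to $\|\theta^*\|\log(1/\delta)/(n\epsilon)$. This term is necessary, and it is dominated once $d\ge\log(1/\delta)$. (2) Against all comparators of norm between $1$ and $\rho$ at once, the optimal extra term is $\log^*\rho/(n\epsilon)$ up to logarithmic factors. So no bound uniform in $\rho$ exists, although one exists without privacy. The upper bound rests on a stability property of the regularization path, which lets us release a descent direction without locating its scale. Both results extend to heavy-tailed losses.

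## 1 Introduction

In DP-SCO we receive $n$ i.i.d. samples and must approximately minimize a convex population risk $\mathcal L$ under differential privacy [1]. The constrained problem is well understood [2, 3, 4, 5, 6]. For $L$-Lipschitz losses on a ball of radius $R$ in $\ell_p^d$, with $p\in(1,2]$ fixed, the optimal excess risk is of order
$$LR\Big(\frac1{\sqrt n}+\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}\Big).$$

Su, Zhao and Wang [7] study the unconstrained problem in $\ell_p^d$ and point out a gap between the two cases. Their bounds are quadratic in the norm of a minimizer, and for $p<2$ they decay like $(\sqrt d/(n\epsilon))^{2/5}$. A learner who knew $\|\theta^*\|$ could restrict itself to a ball, so any true gap must come from not knowing this one number. Without privacy, that ignorance is free [8]. With privacy there is a reason to expect otherwise. The radius is a statistic of the data that ranges over an infinite ordered set, and locating a point in such a set privately is impossible in general [9].

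We determine the cost. It turns on whether one competes with the minimizer or with every comparator. The second benchmark is the usual one in parameter-free learning, and it stays meaningful when no minimizer exists, as in logistic regression on separable data. Our contributions are the following.

**1.** We give an $(\epsilon,\delta)$-DP algorithm that receives neither a bound on $\|\theta^*\|$ nor a guess for it. With constant probability its excess risk is
$$O\Big(L\|\theta^*\|\Big(\sqrt{\frac\kappa n}+\frac{\sqrt{\kappa d\log(1/\delta)}+\log(1/\delta)}{n\epsilon}\Big)\Big),\qquad \kappa=\frac1{p-1}.$$
No smoothness is needed. If it is known that $\|\theta^*\|\in[1,\rho]$, the extra term improves to $\min\{\log(1/\delta),\log\log\rho\}/(n\epsilon)$, and we prove a matching lower bound.

**2.** We show that competing with all $\theta$ of norm in $[1,\rho]$ forces a term $\log^*\rho/(n\epsilon)$, even for smooth losses on the line. We give an algorithm whose privacy cost is $\tilde O((\kappa\sqrt d+\log^*\rho)/(n\epsilon))$, so the costs of the dimension and of the range add. A variant needs no $\rho$ and pays $\log^*\|\theta\|$ against each $\theta$.

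**3.** When the Lipschitz constant has only $k\ge2$ bounded moments, these extra terms are raised to the power $1-1/k$ in both the upper and the lower bounds.

Our results concern sample complexity. The algorithms use exact convex minimization, and we do not analyze their running time.

## 2 Related Work

Tables 1 and 2 summarize the comparison.

**Unconstrained DP-SCO.** Besides [7], the closest work is [10], which adapts to an unknown norm in generalized linear models by private model selection over a finite grid of radii. The parameter-free online methods of [11, 12] tolerate local privacy noise, at the cost of factors logarithmic in the comparator norm. Lee, Liu and Lu [13] show that the constrained lower bound for the empirical risk survives when the constraint is dropped and the radius is given. For heavy tails, [14] obtain the exponent $1-\frac2{k+1}$ for unconstrained DP-SGD, whereas the constrained exponent is $1-\frac1k$ [15].

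**Adaptivity without privacy.** Carmon and Hinder [16] show that bounds in expectation must lose a factor $\sqrt{\log\rho}$. This is why we mainly state bounds in probability. Lawrence et al. [8] remove all dependence on $\rho$ in probability, by taking the radius from a norm-regularized empirical minimizer. We follow their plan of first choosing a radius and then solving a constrained problem. Their radius has unbounded sensitivity, so the choice has to be made differently.

**Private selection from ordered sets.** The interior point problem on $N$ points has sample complexity $\tilde\Theta(\log^*N)$ [9, 17]. Our radius is the crossing point of a monotone sequence of low sensitivity. This makes it an instance of private quasi-concave optimization, which in general costs $\tilde\Theta(2^{\log^*N})$ [17]. Nissim, Tsfadia and Yan [18] avoid that barrier by subsampling and aggregation. Applied here, that approach would give a term of order $\sqrt{\log^*\rho/(n\epsilon)}$. We use the geometry of the problem instead.

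| Method | Radius | Dependence on the norm | Rate for fixed $1<p<2$ |
|---|---|---|---|
| [4, 5, 6] | known | $R$ | $\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}$ |
| [7] (smooth losses) | unknown | quadratic | $(\frac{\sqrt d}{n\epsilon})^{2/5}$ |
| **Theorem 2** | unknown | $\lVert\theta^*\rVert$ | $\frac1{\sqrt n}+\frac{\sqrt d}{n\epsilon}$ |

*Table 1: Excess population risk under $(\epsilon,\delta)$-DP, with logarithms omitted. The first two rows hold in expectation and the last in probability.*

| Benchmark | $\epsilon$-DP | $(\epsilon,\delta)$-DP |
|---|---|---|
| Minimizer | $\Theta(\log\log\rho)$ | $\Theta(\min\{\log(1/\delta),\log\log\rho\})$ |
| Every comparator | $\Theta(\log\log\rho)$ | $\tilde\Theta(\log^*\rho)$ |

*Table 2: The extra term for an unknown radius in $[1,\rho]$, in units of $1/(n\epsilon)$. In the last entry, the upper bound also loses logarithmic factors and a factor $\sqrt\kappa$ on the $\sqrt d$ term.*

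## 3 Preliminaries

Throughout, $\|\cdot\|=\|\cdot\|_p$ with $1<p\le2$, and $\kappa=1/(p-1)$. We take $n\ge4$, $0<\epsilon\le1$ and $\delta\le1/3$. The iterated logarithm $\log^*t$ is the number of applications of $\log_2$ that bring $t$ to at most $1$. The notation $\tilde O$ hides powers of the logarithms of $n$, $d$, $1/\epsilon$, $1/\delta$ and $\log^*\rho$.

**Definition 1 (Differential privacy [1]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ and all datasets $D,D'$ that differ in one sample.

**Assumption 1.** For every $x$, the loss $\ell(\cdot,x)$ is convex and $L$-Lipschitz on $(\mathbb R^d,\|\cdot\|)$, and $L$ is known.

We write $\mathcal L(\theta)=\mathbb E\,\ell(\theta,x)$ and $\hat{\mathcal L}(\theta)=\frac1n\sum_i\ell(\theta,x_i)$. In all algorithms and proofs we normalize so that $L=1$ and $\ell(0,x)=0$.

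**Definition 2 (Two guarantees).** Let $\hat\theta$ be the output of an algorithm.

- It has *minimizer error* $\alpha$ on a set of radii if the following holds whenever $\mathcal L$ has a minimizer $\theta^*$ with norm in that set: with probability at least $3/4$,
$$\mathcal L(\hat\theta)-\mathcal L(\theta^*)\le\alpha L\|\theta^*\|.$$
- It has *oracle error* $\alpha$ on $[1,\rho]$ if for every distribution, with probability at least $3/4$,
$$\mathcal L(\hat\theta)-\mathcal L(\theta)\le\alpha L\max\{1,\|\theta\|\}\qquad\text{for all }\|\theta\|\le\rho.$$

A *solver with error $\alpha_0$* is a private algorithm that receives a radius $r$ and $n$ samples. With probability at least $0.9$ it returns $\hat\theta$ with $\mathcal L(\hat\theta)\le\min_{\|\theta\|\le r}\mathcal L(\theta)+\alpha_0Lr$. We always take $\alpha_0\ge\sqrt{\kappa/n}$.

**Lemma 1 ([6, Corollary 2] and Markov's inequality).** Under Assumption 1 and for $\delta>0$, there is an $(\epsilon,\delta)$-DP solver with
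$$\alpha_0=O\Big(\sqrt{\frac\kappa n}+\frac{\sqrt{\kappa d\log(1/\delta)}}{n\epsilon}\Big).$$
Its bound also holds in expectation.

All our methods choose a radius from $n$ samples and then run a solver on $n$ fresh samples. The two stages use disjoint data, so the whole method is $(\epsilon,\delta)$-DP if each stage is. The first stage works with the following quantities.

**Definition 3 (Gain and slopes).** For $r\ge0$ and $j\in\mathbb Z$, let
$$g(r)=-\min_{\|\theta\|\le r}\mathcal L(\theta),\qquad s_j=\frac{g(2^{j+1})-g(2^j)}{2^j}.$$
Define $\hat g$ and $\hat s_j$ in the same way from $\hat{\mathcal L}$.

The function $g$ is concave and nondecreasing, with $0\le g(r)\le r$. Hence $s_j$ is nonincreasing in $j$, and
$$0\le s_j\le g(2^j)/2^j\le1,\qquad g(t)\le g(2^j)+s_jt\quad\text{for all }t\ge0.\tag{1}$$
The same holds for $\hat g$ and $\hat s_j$. Replacing one sample changes $\hat g(r)$ by at most $2r/n$, so it changes each $\hat s_j$ by at most $6/n$.

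**Lemma 2.** Let $\zeta=15\sqrt{\kappa/n}$.

(a) For every $j$, $\mathbb E|\hat s_j-s_j|\le\zeta$.

(b) Fix $\lambda\in\mathbb R$ and $\beta\in(0,1)$. With probability at least $1-\beta$, every $j$ with $\hat s_j>\lambda+\zeta/\beta$ has $s_j>\lambda$. With probability at least $1-\beta$, every $j$ with $\hat s_j<\lambda-\zeta/\beta$ has $s_j<\lambda$.

In the *interior point problem*, an algorithm receives $m$ elements of an ordered set of size $N$. It must return an element between their minimum and their maximum, inclusive.

**Lemma 3.** (a) [17] A $(1,\delta)$-DP algorithm solves this problem with probability $1-\beta$ for some $m=\log^*N\cdot\mathrm{polylog}(\log^*N/(\beta\delta))$.

(b) [9] There is a constant $c_0>0$ such that, for $1\le m\le c_0\log^*N$, no $(0.15,\frac1{50m^2})$-DP algorithm solves it with probability $3/4$ on every input.

We also need a variant of the secrecy-of-the-sample argument of [9].

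**Lemma 4.** Let $\mathcal A$ be $(\epsilon,\delta)$-DP on $n$ samples. Let $\pi\in[0,1]$ and $t=n\pi\epsilon$. Fix an event $E$ and write $a(P)=\Pr_{D\sim P^n}[\mathcal A(D)\in E]$.

(a) If $P=(1-\pi)P_0+\pi P_1$, then $e^{-t}a(P_0)-n\pi\delta\le a(P)\le e^{2t}(a(P_0)+3n\pi\delta)$.

(b) If $\mathrm{TV}(P,P')\le\pi$ and $t\le1/20$, then $a(P)\le e^{3t}a(P')+5n\pi\delta$.

## 4 Competing with the Minimizer

The natural radius is the one at which the slope $\hat s_j$ falls to the target accuracy. If the slopes decrease slowly, one sample can move that crossing by arbitrarily many scales.

Our observation is that slow decrease is harmless. Suppose that, going down from the scale of $\theta^*$, the slope grows by at most a factor $3/2$ per scale. The lengths shrink by a factor $2$ per scale, so the total gain along this stretch is a convergent geometric series. It is therefore enough to find the last *sharp* drop of the slope, and to output the origin if there is none.

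Sharp drops are stable. The slope grows geometrically from one drop to the previous one, so their sensitivities on a logarithmic scale are summable. We can then test all scales at once, in the manner of stability-based histograms [19], using truncated Laplace noise [20]. Below, $[t]=\min\{1,\max\{0,t\}\}$.

**Algorithm 1: Last sharp drop**

1. **Input:** dataset $D$, parameter $\gamma>0$, and $\delta>0$. Set $\omega=2\log(e/\delta)$.
2. For $j\in\mathbb Z$, let $w_j=\hat s_j+\gamma$ and $a_j=[\,5\log(w_{j-1}/w_j)-1\,]$.
3. Draw independent $U_j\in(0,1)$ with density proportional to $e^{-\omega|u-1/2|}$.
4. **Return** $\hat r=2^j$ for the largest $j$ with $a_j>U_j$, or $\hat r=0$ if there is no such $j$.

Only finitely many $a_j$ are positive, because $w_j$ is monotone and lies in $[\gamma,1+\gamma]$.

**Theorem 1.** Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-DP whenever $\gamma\ge1440\,\omega/(n\epsilon)$.

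**Theorem 2.** Under Assumption 1, run Algorithm 1 with $\gamma=1440\,\omega/(n\epsilon)+100\zeta$, and then run a solver with radius $\hat r$. The minimizer error on $[0,\infty)$ is
$$O\Big(\alpha_0+\frac{\log(1/\delta)}{n\epsilon}\Big).$$
If $1\le\|\theta^*\|\le\rho$, add $5\sqrt{18\log(n\rho)/n}$ to $\gamma$ and run the solver of Lemma 1 with radius $\min\{\hat r,\rho\}$. Then
$$\mathbb E\,\mathcal L(\hat\theta)-\mathcal L(\theta^*)=O\Big(L\|\theta^*\|\Big(\alpha_0+\sqrt{\frac{\log(n\rho)}n}+\frac{\log(1/\delta)}{n\epsilon}\Big)\Big).$$

**Remark 1.** When $d\ge\log(1/\delta)$, the first bound equals that of Lemma 1 up to a constant. In the second bound, $\rho$ enters only the non-private term, where it is unavoidable [16].

For $p>2$, apply the Euclidean case and use $\|\theta^*\|_2\le d^{1/2-1/p}\|\theta^*\|_p$. The factor $d^{1-2/p}\|\theta^*\|_p^2$ in [7] then becomes $d^{1/2-1/p}\|\theta^*\|_p$, as in the constrained bound of [4].

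If a range $[1,\rho]$ is given, Theorem 4 below replaces $\log(1/\delta)$ by $\log\log\rho$. The better of the two is optimal.

**Theorem 3.** Let $n$ and $\rho$ exceed absolute constants, and let $0\le\delta\le1/n^2$. Every $(\epsilon,\delta)$-DP algorithm has minimizer error on $[1,\rho]$ at least
$$\Omega\Big(\min\Big\{1,\frac{\min\{\log(1/\delta),\log\log\rho\}}{n\epsilon}\Big\}\Big).$$
This holds in every dimension, even for losses that are $1$-Lipschitz and $1$-smooth.

## 5 Competing with Every Comparator

An example shows why the second benchmark is harder. Take $\mathcal L(\theta)=\frac1m\sum_i|\theta-t_i|$ with $m$ odd and $t_{i+1}\ge2t_i>0$. The origin has excess risk at most $3|\theta^*|/m$. Yet a point that competes with both $t_1$ and $t_m$ must lie, up to a constant factor, between them.

### 5.1 Balanced Radii

Round $\rho$ up to a power of two, $\rho=2^N$. Call $j\in\{0,\dots,N\}$ *$(\lambda_1,\lambda_2)$-balanced* if
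$$(j=0\ \text{ or }\ s_{j-1}\ge\lambda_1)\qquad\text{and}\qquad(j=N\ \text{ or }\ s_j\le\lambda_2).$$
Call it *empirically* balanced if the same holds for $\hat s$.

Let $\mathrm{Select}(\mathcal J,\lambda,\Gamma)$ be the $\epsilon$-DP exponential mechanism [21] on $\mathcal J\subseteq\{0,\dots,N\}$ with score
$$\min\{0,\ \hat s_{j-1}-2\lambda,\ \Gamma-\hat s_j\}.$$
The second entry is omitted for $j=0$ and the third for $j=N$. The score has sensitivity $6/n$.

**Lemma 5.** (a) Suppose $\mathcal J$ contains an empirically $(2\lambda,\Gamma)$-balanced index and $\lambda\ge\frac{12}{n\epsilon}\log\frac{|\mathcal J|}\beta$. Then Select returns an empirically $(\lambda,\Gamma+\lambda)$-balanced index with probability at least $1-\beta$.

(b) If $\lambda\ge2\alpha_0+2\zeta/\beta$, then with probability at least $1-2\beta$ every empirically $(\lambda,\Gamma+\lambda)$-balanced index is $(2\alpha_0,\Gamma+2\lambda)$-balanced.

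(c) If $j$ is $(2\alpha_0,\lambda_2)$-balanced and the solver succeeds with radius $2^j$, then $\mathcal L(\hat\theta)-\mathcal L(\theta)\le(\lambda_2+2\alpha_0)\max\{1,\|\theta\|\}$ for all $\|\theta\|\le2^N$.

Running Select on the whole grid gives a first bound, which is optimal for pure DP by Theorem 3.

**Theorem 4.** Suppose Assumption 1 holds, $\rho\ge16$ and $\delta\ge0$. Any $(\epsilon,\delta)$-DP solver yields an $(\epsilon,\delta)$-DP algorithm with oracle error $O(\alpha_0+\frac{\log\log\rho}{n\epsilon})$ on $[1,\rho]$.

Without privacy one can take an empirically balanced index directly. Lemma 5(b,c) then gives oracle error $O(\alpha_0)$ for every $\rho$.

### 5.2 Finding a Direction without Its Scale

To reach $\log^*\rho$, we would like to call an interior point algorithm. On a fixed ray this is possible, because $\hat{\mathcal L}(ru)/r$ is an average of monotone functions of $r$, one per sample. The slopes $\hat s_j$ have no such decomposition. The best direction turns as the radius grows, so one sample can raise the slope at some scales and lower it at others.

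We therefore first release one direction that is good at every scale where substantial descent is possible. Algorithm 2 does this by iterative localization [3]. In each phase it follows a regularized minimizer along the radii until the optimal value reaches a random level. It then averages over the level. The radius at which this happens is very unstable, but it is never released.

The average is taken after applying the Mazur map $M(y)_i=\mathrm{sign}(y_i)|y_i|^{p/2}$. This map is a bijection from the unit ball of $\ell_p^d$ onto the Euclidean unit ball.

**Algorithm 2: Private direction**

1. **Input:** $D$, $\rho$, $\lambda>0$, $\epsilon$, $\delta>0$, $\beta$.
2. Let $K=\lceil\log_2n\rceil$. Let $\nu\ge4$ be the least integer for which
$$\sigma=\frac{120\log_2\nu}{\nu}\cdot\frac{\sqrt{8K\log(1/\delta)}}\epsilon\qquad\text{satisfies}\qquad\sigma\big(\sqrt d+\sqrt{2\log(K/\beta)}\big)\le\frac18 .$$
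3. Set $\gamma=\nu/n$, $\mu=128\kappa\gamma$, $\Gamma=7\lambda+\frac1n+K(\mu+\gamma)$, $c_1=0$ and $b_1=-\Gamma$.
4. For $i=1,\dots,K$:
   - For $r\in[1,\rho]$, let $V(r)$ and $y(r)$ be the minimum and the minimizer over $\|y\|\le1$ of
   $$\Phi_r(y)=\tfrac1r\hat{\mathcal L}\big(r(c_i+2^{1-i}y)\big)+\mu\|y\|^p.$$
   - Set $b_{i+1}=b_i+\mu+\gamma$. For $\Lambda$ uniform on $(b_{i+1}-\gamma,b_{i+1})$, let $T$ be the smallest $r$ with $V(r)\ge\Lambda$, or $\rho$ if there is none. Compute $\bar v=\mathbb E_\Lambda M(y(T))$.
   - Let $\tilde v$ be the projection of $\bar v+\mathcal N(0,\sigma^2\mathbb I_d)$ onto the Euclidean unit ball. Set $c_{i+1}=c_i+2^{1-i}M^{-1}(\tilde v)$.
5. **Return** $u=c_{K+1}$.

The next lemma is the main step.

**Lemma 6 (Stability of the averaged path).** In each phase, for fixed $c_i$, replacing one sample changes $\bar v$ by at most $120\log_2(\nu)/\nu$ in Euclidean norm.

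The minimizer is only $\frac12$-Hölder as a function of the optimal value. A direct argument therefore gives sensitivity $\nu^{-1/2}$, which would cost $d$ in place of $\sqrt d$. We show that the effect of one sample on $V$ obeys a one-sided $\frac12$-Hölder bound along the path. The two exponents sum to $1$. This is the borderline case of Young's estimate for Stieltjes integrals [22], and only a logarithm is lost.

**Theorem 5.** Under Assumption 1, Algorithm 2 is $(\epsilon,\delta)$-DP and always returns $\|u\|\le2$. For constant $\beta$ we have $\Gamma=7\lambda+\tilde O(\frac{\kappa\sqrt d}{n\epsilon})$, with no dependence on $\rho$. On every dataset, with probability at least $1-\beta$,
$$\hat{\mathcal L}(ru)\le-7\lambda r\qquad\text{for all }r\in[1,\rho]\text{ with }\hat g(r)\ge\Gamma r.$$

### 5.3 Finding the Scale

One interior point computation along $u$ now reduces the $N+1$ candidate radii to $K+1$.

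**Algorithm 3: Direction, then scale**

1. **Input:** $D$, $\rho=2^N$, $\epsilon$, $\delta>0$, $\beta$. Let $m$ be the sample size in Lemma 3(a) for the set $\{0,\dots,N+1\}$. Set
$$\lambda=2\alpha_0+\frac{2\zeta}\beta+\frac{880m+12\log((K+1)/\beta)}{n\epsilon}.$$
2. Obtain $u$ and $\Gamma$ from Algorithm 2.
3. Generate $m$ independent indices as follows. Draw $\Lambda$ uniformly from $(-7\lambda,-6\lambda)$, and take the smallest $j\in\{0,\dots,N\}$ with $\hat{\mathcal L}(2^ju)/2^j\ge\Lambda$, or $N+1$ if there is none. Let $j_0$ be the output of the algorithm of Lemma 3(a) on these indices.
4. Let $\mathcal J=\{0\}\cup\{j: 0\le j\le N,\ j_0-K<j\le j_0\}$.
5. **Return** $j=\mathrm{Select}(\mathcal J,\lambda,\Gamma)$.

**Theorem 6.** Under Assumption 1, Algorithm 3 is $(3\epsilon,2\delta)$-DP.

**Theorem 7.** Under Assumption 1, run Algorithm 3 with $(\epsilon/3,\delta/2)$ and $\beta=0.01$, and then run a solver with radius $2^j$. The oracle error on $[1,\rho]$ is
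$$O(\alpha_0)+\tilde O\Big(\frac{\kappa\sqrt d+\log^*\rho}{n\epsilon}\Big).$$

**Corollary 1.** Under Assumption 1 and for $\delta>0$, there is an $(\epsilon,\delta)$-DP algorithm such that, with probability at least $3/4$, for all $\theta\in\mathbb R^d$,
$$\mathcal L(\hat\theta)-\mathcal L(\theta)\le L\max\{1,\|\theta\|\}\cdot\tilde O\Big(\sqrt{\frac\kappa n}+\frac{\kappa\sqrt d+\log^*\|\theta\|}{n\epsilon}\Big).$$

Because of its logarithmic factors, Theorem 7 improves on Theorem 4 only for very large $\rho$. Together with the next result, it identifies the true dependence on $\rho$.

**Theorem 8.** Let $\rho$ exceed an absolute constant, and let $n\epsilon\ge4$ and $\delta\le1/n^2$. Every $(\epsilon,\delta)$-DP algorithm has oracle error on $[1,\rho]$ at least
$$\Omega\Big(\min\Big\{1,\frac{\log^*\rho}{n\epsilon}\Big\}\Big).$$
This holds in every dimension, even for losses that are $1$-Lipschitz and $1$-smooth. In particular, the oracle error on $[1,\infty)$ is $\Omega(1)$.

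## 6 Heavy-tailed Case

We now replace the uniform Lipschitz bound by the moment condition of [14, 15].

**Assumption 2.** Each $\ell(\cdot,x)$ is convex on $\mathbb R^d$ with Lipschitz constant $G(x)$, and $\mathbb E\,G(x)^k\le L^k$ for known $L$ and $k\ge2$.

When choosing the radius, we set to zero every loss whose Lipschitz constant is too large, much as [7] do with gradients. The truncated risk may have no minimizer. This causes no difficulty, because we compare the truncated empirical slopes directly with the true slopes.

**Theorem 9.** Suppose Assumption 2 holds, and let a solver with error $\alpha_0$ for this class be given. Write the first bound of Theorem 2, or the bound of Theorem 4 or Theorem 7, as $O(\alpha_0+X)$. Then the same guarantee is attainable with error $O(\alpha_0+X^{1-1/k})$. The lower bounds of Theorems 3 and 8, raised to the power $1-1/k$, hold for this class.

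**Remark 2.** For $p=2$, the solver of [15] gives excess risk
$$\tilde O\Big(L\|\theta^*\|\Big(\frac1{\sqrt n}+\Big(\frac{\sqrt d}{n\epsilon}\Big)^{1-1/k}\Big)\Big)$$
with no information about $\|\theta^*\|$. This is the constrained rate.

## Appendix A: Omitted Proofs in Section 3

### A.1 Proof of Lemma 2

(a) We use only that the Lipschitz constants satisfy $\mathbb E\,G(x)^2\le1$. Let $\theta_r$ minimize $\mathcal L$ on the ball of radius $r$. Subdifferentiation commutes with expectation [23]. So there are subgradients $z(x)\in\partial\ell(\theta_r,x)$ whose mean $\bar z$ satisfies $\langle\bar z,\theta-\theta_r\rangle\ge0$ on the ball.

Let $\hat z$ be their sample mean, and let $q=p/(p-1)$. For $\|\theta\|\le r$,
$$\hat{\mathcal L}(\theta)\ge\hat{\mathcal L}(\theta_r)+\langle\hat z,\theta-\theta_r\rangle\ge\hat{\mathcal L}(\theta_r)-2r\|\hat z-\bar z\|_q.$$
Also $\hat g(r)\ge-\hat{\mathcal L}(\theta_r)$. Therefore
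$$|\hat g(r)-g(r)|\le|\hat{\mathcal L}(\theta_r)-\mathcal L(\theta_r)|+2r\|\hat z-\bar z\|_q.$$
The first term has mean at most $r/\sqrt n$. Nemirovski's inequality [24] gives
$$\mathbb E\|\hat z-\bar z\|_q^2\le\frac{q-1}n\,\mathbb E\|z-\bar z\|_q^2\le\frac{4\kappa}n.$$
Hence $\mathbb E|\hat g(r)-g(r)|\le5r\sqrt{\kappa/n}$. Apply this at $r=2^j$ and $r=2^{j+1}$.

(b) Consider the events $\{\hat s_j>\lambda+\zeta/\beta\}$ for those $j$ with $s_j\le\lambda$. Each has probability at most $\beta$ by (a). They are nested because $\hat s_j$ is monotone in $j$, so their union also has probability at most $\beta$. The second statement is symmetric. ∎

### A.2 Proof of Lemma 4

(a) Draw a sample from $P_0^n$. Independently, with probability $\pi$ for each position, replace the entry by a draw from $P_1$. Let $B\sim\mathrm{Bin}(n,\pi)$ be the number of replacements. By group privacy, the probability of $E$ given $B$ lies between
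$$e^{-B\epsilon}a(P_0)-B\delta\qquad\text{and}\qquad e^{B\epsilon}(a(P_0)+B\delta).$$
Jensen's inequality gives $\mathbb Ee^{-B\epsilon}\ge e^{-t}$. Since $e^\epsilon-1\le2\epsilon$, we have $\mathbb Ee^{B\epsilon}\le e^{2t}$ and $\mathbb E[Be^{B\epsilon}]\le n\pi e^\epsilon e^{2t}\le3n\pi e^{2t}$.

(b) Both $P$ and $P'$ have the form in (a) with a common $P_0$. Thus $a(P)\le e^{3t}a(P')+(e^{3t}+3e^{2t})n\pi\delta$, and $e^{0.15}+3e^{0.1}<5$. ∎

## Appendix B: Omitted Proofs in Section 4

### B.1 Proof of Theorem 1

Primes refer to a neighboring dataset. Since $|w_j-w_j'|\le6/n\le\gamma/2$, we have $|\log w_j-\log w'_j|\le12/(nw_j)$. As $w_{j-1}\ge w_j$, it follows that
$$|a_j-a_j'|\le\frac{120}{nw_j}.$$

If $i<j$ and $a_j>0$, then $w_i\ge w_{j-1}>e^{1/5}w_j$. Hence
$$\sum_{j:a_j>0}\frac1{w_j}\le\frac1{\gamma(1-e^{-1/5})}\le\frac6\gamma .$$
The same argument applies with the datasets exchanged. So
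$$h:=\sum_j|a_j-a'_j|\le\frac{1440}{n\gamma}\le\frac\epsilon\omega .$$

Let $S$ be the finite set of indices where $a_j$ or $a_j'$ is positive. On both datasets, the output is the same function of the noisy scores indexed by $S$, namely $(a_j-U_j)_{j\in S}$ and $(a_j'-U_j)_{j\in S}$. On the intersection of their supports, the densities of these two vectors have ratio at most $e^{\omega h}\le e^\epsilon$.

The first vector leaves the support of the second only if some $U_j$ is within $|a_j-a'_j|$ of a specified endpoint of $(0,1)$. The density of $U_j$ is at most $\omega e^{-\omega|u-1/2|}$. So this event has probability at most
$$h\omega e^{\omega h-\omega/2}\le\epsilon e^\epsilon\delta/e\le\delta.\qquad∎$$

### B.2 Proof of Theorem 2

Let $R=\|\theta^*\|$, so that $s_i=0$ whenever $2^i\ge R$. Let $\mathcal E$ be the event that $\hat s_i\le\gamma/5$ for all such $i$. Since $\gamma/5\ge20\zeta$, Lemma 2(b) gives $\Pr[\mathcal E]\ge0.95$.

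Write $\hat r=2^j$, with $j=-\infty$ if $\hat r=0$. Two facts always hold.

- If $j$ is finite, then $a_j>0$. So $\hat s_{j-1}>(e^{1/5}-1)\gamma>\gamma/5$.
- For $i>j$ we have $a_i<1$. So $w_{i-1}\le e^{2/5}w_i\le\frac32w_i$.

Assume $\mathcal E$. If $R=0$, the first fact forces $\hat r=0$, and the origin is optimal.

Otherwise, let $J$ be the integer with $R\le2^J<2R$. The first fact gives $j\le J$, so $\hat r<2R$. The second gives
$$\hat s_i\le w_i\le\tfrac65\gamma\big(\tfrac32\big)^{J-i}\qquad\text{for }j\le i\le J.$$
Let $Y=\sum_{i<J}2^i|s_i-\hat s_i|$. Then
$$g(R)-g(\hat r)=\sum_{j\le i<J}2^is_i\le\tfrac65\gamma\,2^J\sum_{l\ge1}\big(\tfrac34\big)^l+Y\le8\gamma R+Y.\tag{2}$$

By Lemma 2(a), $\mathbb EY\le2\zeta R$. So $Y\le40\zeta R$ with probability at least $0.95$. The solver adds at most $\alpha_0\hat r\le2\alpha_0R$ with probability at least $0.9$. With probability at least $0.8$, the excess risk is therefore
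$$O\Big(R\Big(\alpha_0+\zeta+\frac{\log(1/\delta)}{n\epsilon}\Big)\Big).$$

For the second claim, note that $\mathcal E=\{\hat s_J\le\gamma/5\}$ and $\mathbb E\hat s_J\le\zeta$. McDiarmid's inequality gives $\Pr[\hat s_J>\zeta+t]\le e^{-nt^2/18}$. With the larger $\gamma$, the event $\mathcal E$ thus fails with probability at most $1/(n\rho)$. On failure the conditional expected excess risk is at most $R+\alpha_0\rho$, which contributes at most $(1+\alpha_0)/n$.

On $\mathcal E$, capping the radius at $\rho\ge R$ does not change $g(\hat r)$. The claim follows from (2), the bound on $\mathbb EY$, and Lemma 1. ∎

### B.3 Proof of Theorem 3

Let $N'=\lfloor\log_4\rho\rfloor$. On the universe $\{0,1,\dots,N'\}$, define
$$\ell(\theta,0)=0,\qquad \ell(\theta,z)=\sqrt{1+(\theta_1-4^z)^2}\quad(z\ge1).$$
These losses are convex, $1$-Lipschitz and $1$-smooth. For $z_1,\dots,z_m\ge1$, let $P_{z_1,\dots,z_m}$ put mass $1-\pi$ on $0$ and mass $\pi/m$ on each $z_i$. Let $t_-=\min_i4^{z_i}$ and $t_+=\max_i4^{z_i}$.

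**Claim.** If $\mathcal L(\hat\theta)\le\mathcal L(te_1)+\pi t/4$ for both $t=t_-$ and $t=t_+$, then $\hat\theta_1\in[t_-/2,\,3t_+/2]$.

To see this, use $|s|\le\sqrt{1+s^2}\le|s|+1$. If $\hat\theta_1<t_-/2$, then for every $i$,
$$\ell(\hat\theta,z_i)-\ell(t_-e_1,z_i)\ge t_--\hat\theta_1-1>t_-/4,$$
because $t_-\ge4$. This contradicts the hypothesis. The case $\hat\theta_1>3t_+/2$ is symmetric, which proves the claim.

Now take $m=1$, and set
$$t=\min\{\tfrac18\log N',\ \tfrac18\log(1/\delta),\ n\epsilon\},\qquad \pi=\frac t{n\epsilon}.$$
Suppose an algorithm has minimizer error at most $\pi/4$. Under $P_z$ the point $4^ze_1$ is a minimizer. By the claim, $\hat\theta_1\in[4^z/2,\,3\cdot4^z/2]$ with probability at least $3/4$.

These $N'$ intervals are disjoint. So one of them has probability at most $1/N'$ on the all-zero dataset. Lemma 4(a) and $n\delta\le\sqrt\delta$ give
$$\tfrac34\le e^{2t}\big(1/N'+3\sqrt\delta\big)\le N'^{-3/4}+3\delta^{1/4}.$$
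This is false for $N'\ge16$ and $n\ge32$. Hence the error exceeds $\pi/4$. ∎

## Appendix C: Omitted Proofs in Section 5

### C.1 Proofs of Lemma 5 and Theorem 4

(a) The best score is $0$. With probability at least $1-\beta$, the exponential mechanism loses at most $\frac{12}{n\epsilon}\log\frac{|\mathcal J|}\beta\le\lambda$.

(b) Apply the two statements of Lemma 2(b) with thresholds $2\alpha_0$ and $\Gamma+2\lambda$, respectively.

(c) Let $r=2^j$ and $t=\|\theta\|$. Then $\mathcal L(\hat\theta)-\mathcal L(\theta)\le g(t)-g(r)+\alpha_0r$. There are three cases.

- If $t>r$, then $j<N$, and (1) bounds this by $(\lambda_2+\alpha_0)t$.
- If $t\le r\le2\max\{1,t\}$, it is at most $2\alpha_0\max\{1,t\}$.
- Otherwise $j>0$ and $t<r/2$. Then $g(r)-g(t)\ge s_{j-1}r/2\ge\alpha_0r$, so it is at most $0$.

For Theorem 4, take $\mathcal J=\{0,\dots,N\}$, $\beta=0.01$ and $\Gamma=2\lambda$, with the least $\lambda$ allowed by (a) and (b). The first $j\ge0$ with $\hat s_j\le2\lambda$ or $j=N$ is empirically $(2\lambda,2\lambda)$-balanced. So Lemma 5 gives error $O(\alpha_0+\zeta+\frac{\log N}{n\epsilon})$, with failure probability at most $0.13$. ∎

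### C.2 Two Auxiliary Lemmas

**Lemma 7.** Let $\Psi(y)=\|y\|^p$, and let $D_\Psi$ be its Bregman divergence. For $y,y'$ in the unit ball of $\ell_p^d$,
$$D_\Psi(y,y')\ge\frac1{2\kappa}\|M(y)-M(y')\|_2^2,\qquad\|y-y'\|\le2\|M(y)-M(y')\|_2.$$

*Proof.* The first inequality is coordinatewise. The case $y'=0$ is clear. By homogeneity and symmetry we may take $y'=1$, where the divergence is $|y|^p-1-p(y-1)$.

For $y\ge0$, the divergence exceeds $(p-1)(y^{p/2}-1)^2$ by
$$(2-p)y^p+2(p-1)y^{p/2}-py,$$
which is nonnegative by the weighted AM–GM inequality. For $y<0$, the divergence is at least $|y|^p+p-1\ge\frac{p-1}2(|y|^{p/2}+1)^2$.

For the second inequality, the derivative of $M^{-1}$ at $v$ is diagonal with entries $\frac2p|v_i|^{2/p-1}$. By Hölder's inequality, its norm from $\ell_2$ to $\ell_p$ is at most $\frac2p\|v\|_2^{2/p-1}\le2$ on the unit ball. Integrate along a segment. ∎

**Lemma 8.** Let $A_1\le\dots\le A_k$ and $A_1'\le\dots\le A_k'$. Suppose that $f_i=A_i'-A_i$ satisfies $|f_i|\le\eta$. Put $e_i=[A_i']-[A_i]$ and $e_0=e_{k+1}=0$. Then
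$$\sum_{i=1}^{k+1}|e_i-e_{i-1}|\le\sum_{i=2}^k|f_i-f_{i-1}|+20\eta.$$

*Proof.* Each of the two sequences passes at most twice between the regions $(-\infty,0)$, $[0,1]$ and $(1,\infty)$. This splits $\{1,\dots,k\}$ into at most five blocks. On a block where neither sequence is clipped, $e=f$. On any other block, $e$ is monotone and bounded by $\eta$ in absolute value, so it contributes at most $2\eta$. The steps between blocks contribute at most $8\eta$ in total, and the two end steps at most $2\eta$. ∎

### C.3 Proof of Lemma 6

Fix a phase $i$, and note that $\|c_i\|+2^{1-i}\le2$ always holds. Put
$$h_r(y,x)=\tfrac1r\,\ell\big(r(c_i+2^{1-i}y),x\big).$$
This function is convex and $1$-Lipschitz in $y$, and it takes values in $[-2,2]$. It is nondecreasing in $r$, because $\ell(\cdot,x)$ is convex and vanishes at $0$. Hence $V$ is continuous and nondecreasing.

Let $v(r)=M(y(r))$ and $A(r)=(V(r)-b_{i+1}+\gamma)/\gamma$. Then
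$$\Pr[T\le r]=[A(r)]\qquad\text{for }1\le r<\rho.$$

**Step 1: the path is Hölder.** First-order optimality and Lemma 7 give
$$\Phi_r(y)\ge V(r)+\mu D_\Psi(y,y(r))\ge V(r)+64\gamma\|M(y)-v(r)\|_2^2.\tag{3}$$
For $r\le\tilde r$ we have $V(\tilde r)\ge\Phi_r(y(\tilde r))$. Therefore
$$\|v(\tilde r)-v(r)\|_2\le\tfrac18\sqrt{A(\tilde r)-A(r)}.\tag{4}$$

**Step 2: the effect of one sample at a fixed radius.** Replace a sample $x$ by $x'$, and mark the new quantities with primes. The difference
$$\Delta_r=\Phi_r'-\Phi_r=\tfrac1n\big(h_r(\cdot,x')-h_r(\cdot,x)\big)$$
is $\frac2n$-Lipschitz and bounded by $\frac4n$. So $|A'-A|\le4/\nu\le1$.

Adding (3) for the two datasets and using Lemma 7, we get
$$128\gamma\|v(r)-v'(r)\|_2^2\le\Delta_r(y(r))-\Delta_r(y'(r))\le\tfrac4n\|v(r)-v'(r)\|_2.$$
Also, $V'(r)-V(r)$ lies between $\Delta_r(y'(r))$ and $\Delta_r(y(r))$. Hence
$$\|v(r)-v'(r)\|_2\le\frac1{32\nu},\qquad\Big|A'(r)-A(r)-\frac{h_r(y(r),x')-h_r(y(r),x)}\nu\Big|\le\frac1{8\nu^2}.\tag{5}$$
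By the first bound, it remains to compare $\mathbb E\,v(T')$ with $\mathbb E\,v(T)$.

**Step 3: dyadic partitions.** Let $I=\{r\in[1,\rho]:-1\le A(r)\le2\}$. If $I$ is empty, then $T=T'=1$ or $T=T'=\rho$, and we are done.

Otherwise $I=[r_-,r_+]$. Since $|A'-A|\le1$, both $T$ and $T'$ lie in $I$. If $A$ is constant on $I$, then so is $v$ by (4), and we are done again.

In the remaining case, choose nested partitions $r_-=r_0<r_1<\dots<r_{2^l}=r_+$, for $l=0,1,\dots$, along which $A$ has equal increments. These increments are at most $3\cdot2^{-l}$. The cells at level $l$ are $[r_0,r_1],(r_1,r_2],\dots,(r_{2^l-1},r_{2^l}]$.

Let $v_l$ be the step function that equals, on each cell, the value of $v$ at the right endpoint. By (4),
$$\|v_l-v\|_2\le\tfrac14\,2^{-l/2}\qquad\text{on }I.$$
So $v_l-v_{l-1}$ has norm at most $2^{-l/2}$ and is constant on the cells of level $l$. The function $v_0$ is constant. Define
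$$S_l=\sum_{\text{cells }C\text{ of level }l}\big|\Pr[T'\in C]-\Pr[T\in C]\big|.$$
Telescoping gives, for any $l^*$,
$$\|\mathbb Ev(T')-\mathbb Ev(T)\|_2\le\sum_{l=1}^{l^*}2^{-l/2}S_l+\tfrac12\,2^{-l^*/2}.\tag{6}$$

**Step 4: bounding $S_l$.** Fix a level $l$ and a sample $z\in\{x,x'\}$. Let $H_a=h_{r_a}(y(r_a),z)$. Monotonicity in $r$, Lemma 7 and (4) give
$$H_a\ge h_{r_{a-1}}(y(r_a),z)\ge H_{a-1}-\|y(r_a)-y(r_{a-1})\|\ge H_{a-1}-\tfrac12\,2^{-l/2}.$$
The downward steps of $(H_a)$ therefore sum to at most $\frac122^{l/2}$. Since $|H_a|\le2$, the total variation of $(H_a)$ is at most $4+2^{l/2}$.

By (5), the variation of $A'-A$ along the partition is at most
$$\frac{2(4+2^{l/2})}\nu+\frac{2^l}{4\nu^2}.$$
Apply Lemma 8 at the points $r_1,\dots,r_{2^l-1}$, with $\eta=4/\nu$. This yields
$$S_l\le\frac{88+2\cdot2^{l/2}}\nu+\frac{2^l}{4\nu^2}.$$

Take $l^*=\lfloor2\log_2\nu\rfloor$. For $l\le l^*$ we have $2^{-l/2}S_l\le(88\cdot2^{-l/2}+\frac94)/\nu$. Combining (5) and (6), and using $\nu\ge4$,
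$$\|\bar v'-\bar v\|_2\le\frac{215+5\log_2\nu}\nu\le\frac{120\log_2\nu}\nu.\qquad∎$$

### C.4 Proof of Theorem 5

By Lemma 6, the $K$ Gaussian mechanisms together are $\xi$-zCDP with $\xi=\epsilon^2/(16\log(1/\delta))$. This implies $(\xi+2\sqrt{\xi\log(1/\delta)},\delta)$-DP [25], and hence $(\epsilon,\delta)$-DP. The bounds on $\|u\|$ and $\Gamma$ follow from the definitions.

By Gaussian concentration, all $K$ noise vectors have norm at most $1/8$ with probability at least $1-\beta$. Assume this event. Let $r^*$ be the largest $r\in[1,\rho]$ with $\hat g(r)\ge\Gamma r$. If there is no such $r$, there is nothing to prove.

We show by induction that for every $i$ there is a point $u_i$ with
$$\|u_i-c_i\|\le2^{1-i},\qquad\hat{\mathcal L}(r^*u_i)/r^*\le b_i.$$
For $i=1$ this is the definition of $r^*$.

Suppose it holds for $i$. Then $V(r^*)\le b_i+\mu<\Lambda$. So $T\ge r^*$, and by continuity $V(T)=\min\{\Lambda,V(\rho)\}$. The possible values of $V(T)$ thus differ by at most $\gamma$. By (4), all possible values of $v(T)$ are within $1/8$ of each other, and hence within $1/8$ of $\bar v$.

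Fix one possible value of $T$. Then $\|\tilde v-v(T)\|_2\le1/4$, and Lemma 7 gives $\|M^{-1}(\tilde v)-y(T)\|\le1/2$. So the point $u_{i+1}=c_i+2^{1-i}y(T)$ is within $2^{-i}$ of $c_{i+1}$. Moreover,
$$\hat{\mathcal L}(r^*u_{i+1})/r^*\le\hat{\mathcal L}(Tu_{i+1})/T\le V(T)\le b_{i+1}.$$
This completes the induction.

Finally, $\hat{\mathcal L}(r^*u)/r^*\le b_{K+1}+2^{-K}\le-7\lambda$. The same bound holds for all $r\le r^*$ by monotonicity. ∎

### C.5 Proof of Theorem 6

Step 2 is $(\epsilon,\delta)$-DP by Theorem 5, and Step 5 is $\epsilon$-DP for fixed $j_0$. It remains to treat Step 3 for a fixed $u$ with $\|u\|\le2$.

Each index is drawn from the law with distribution function $[A_j]$ for $0\le j\le N$, where
$$A_j=\frac{\hat{\mathcal L}(2^ju)/2^j+7\lambda}\lambda.$$
For every sample $x$, the sequence $\ell(2^ju,x)/2^j$ is nondecreasing and lies in $[-2,2]$. So on neighboring datasets, $A'-A$ is bounded by $4/(n\lambda)$ and has variation at most $8/(n\lambda)$.

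By Lemma 8, the two laws are at total variation distance at most $\pi=44/(n\lambda)$. Our choice of $\lambda$ gives $m\pi\le\epsilon/20$. Apply Lemma 4(b) to the $(1,\delta)$-DP interior point algorithm on $m$ samples. It shows that Step 3 is $(\epsilon,\delta)$-DP. Adaptive composition finishes the proof. ∎

### C.6 Proof of Theorem 7

Assume that Algorithm 2 and the interior point algorithm both succeed. We show that $\mathcal J$ contains an empirically $(2\lambda,\Gamma)$-balanced index.

If $\hat g(1)<\Gamma$, then $\hat s_0<\Gamma$ by (1), and $0$ is such an index.

Otherwise let $r^*$ be as in C.4. Let $Q(r)=\hat{\mathcal L}(ru)/r$, which is nondecreasing and satisfies $Q(r^*)\le-7\lambda$. Every index $j$ generated in Step 3 then satisfies
$$2^j>r^*\ge1\qquad\text{and}\qquad Q(2^{j-1})<-6\lambda.$$
By monotonicity, the interior point $j_0$ satisfies both inequalities too.

The first inequality and (1) show that $j_0=N+1$ or $\hat s_{j_0}<\Gamma$. The second, with $\|u\|\le2$ and (1), gives
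$$3\lambda2^{j_0}\le\hat g(2^{j_0})\le2^{j_0-K}+\hat s_{j_0-K}\,2^{j_0}.$$
Since $2^{-K}\le1/n\le\lambda$, we get $\hat s_{j_0-K}\ge2\lambda$.

Let $j$ be the first index that is at least $\max\{0,j_0-K+1\}$ and has $j=N$ or $\hat s_j\le\Gamma$. Then $j\le\min\{j_0,N\}$, so $j\in\mathcal J$. If $j>0$, then either $j-1=j_0-K$ or $\hat s_{j-1}>\Gamma$. In both cases $\hat s_{j-1}\ge2\lambda$, so $j$ is the index we wanted.

By Lemma 5(a,b), Algorithm 3 returns a $(2\alpha_0,\Gamma+2\lambda)$-balanced index with probability at least $1-5\beta$. Lemma 5(c) then gives oracle error
$$\Gamma+2\lambda+2\alpha_0=O(\alpha_0+\zeta)+\tilde O\Big(\frac{\kappa\sqrt d+\log^*\rho}{n\epsilon}\Big).$$
The total failure probability is at most $0.15$. ∎

### C.7 Proof of Corollary 1

For $i=0,\dots,K$, let $\rho_i=2^{N_i}$ be a tower of twos of height $2^i$. Run Algorithm 3 for each $\rho_i$, dividing the privacy budget evenly and taking $\beta=0.01/(K+1)$. With probability at least $0.95$, each output $j_i$ is $(2\alpha_0,\lambda_i)$-balanced in $\{0,\dots,N_i\}$, where
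$$\lambda_i=\tilde O\Big(\sqrt{\frac\kappa n}+\frac{\kappa\sqrt d+2^i}{n\epsilon}\Big).$$

Run the solver of Lemma 1 with radius $2^j$, where $j=\max_ij_i$. For each $i$, the index $j$ is $(2\alpha_0,\lambda_i)$-balanced in $\{0,\dots,\max\{j,N_i\}\}$. The lower condition holds because $j$ is one of the outputs. For the upper condition, if $j<N_i$ then $s_j\le s_{j_i}\le\lambda_i$.

For a comparator $\theta$, apply Lemma 5(c) with the least $i$ such that $\|\theta\|\le\rho_i$. If there is no such $i$, then $\log^*\|\theta\|>n$. In that case the claim follows from the bound at the origin and $\mathcal L(0)\le\mathcal L(\theta)+\|\theta\|$. ∎

### C.8 Proof of Theorem 8

Use the losses and distributions of B.3, with
$$m=\big\lfloor\min\{n\epsilon/4,\ c_0\log^*N'\}\big\rfloor\ge1,\qquad\pi=\frac m{20n\epsilon}.$$
Suppose that $\mathcal A$ has oracle error at most $\pi/4$. We use it to solve the interior point problem on $\{1,\dots,N'\}$.

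Given $z_1,\dots,z_m$, run $\mathcal A$ on $n$ samples from $P_{z_1,\dots,z_m}$. Return the $z$ with $\hat\theta_1\in[4^z/2,\,2\cdot4^z)$, or an arbitrary element if there is none. By the claim in B.3, this is an interior point with probability at least $3/4$.

Changing one $z_i$ moves the distribution by at most $\pi/m=1/(20n\epsilon)$ in total variation. By Lemma 4(b), the procedure is $(0.15,\frac\delta{4\epsilon})$-DP. Moreover,
$$\frac\delta{4\epsilon}\le\frac1{4\epsilon n^2}\le\frac1{64m^2}.$$
This contradicts Lemma 3(b). Hence the oracle error exceeds $\pi/4$, and the theorem follows from $\log^*N'=\Theta(\log^*\rho)$. ∎

## Appendix D: Omitted Proofs in Section 6

### Proof of Theorem 9

Take $L=1$. If $X\ge1$, the origin satisfies the bound, because $\mathcal L$ is $1$-Lipschitz.

Otherwise let $\tau=X^{-1/k}$. In the first stage, replace every loss with $G(x)>\tau$ by zero and divide the others by $\tau$. This is a sample-by-sample map onto $1$-Lipschitz losses, so the privacy proofs are unchanged. The solver receives its samples untruncated.

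Before the division, truncation changes $\hat g(r)$ by at most $\frac rn\sum_iG(x_i)\mathbf 1\{G(x_i)>\tau\}$. The mean of this quantity is at most $r\tau^{1-k}$. The proof in A.1 used only $\mathbb EG^2\le1$. So Lemma 2 holds between the new empirical slopes and the slopes of $\mathcal L/\tau$, with
$$\zeta'=\frac{15\sqrt{\kappa/n}+3\tau^{1-k}}\tau$$
in place of $\zeta$. For the risk $\mathcal L/\tau$, the solver has error $\alpha_0/\tau$.

The bounds in probability in B.2, C.1 and C.6 use the data distribution only through Lemma 2, the properties (1), and the solver. They give error $O(\alpha_0/\tau+\zeta'+X)$ for $\mathcal L/\tau$. Multiplying by $\tau$ gives
$$O(\alpha_0+\tau^{1-k}+\tau X)=O(\alpha_0+X^{1-1/k}).$$

For the lower bounds, multiply the nonzero losses in B.3 by $\pi^{-1/k}$. Then $\mathbb EG^k\le1$, and the claim in B.3 holds with $\pi^{1-1/k}/4$ in place of $\pi/4$. The rest of B.3 and C.8 is unchanged. ∎
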